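# Learning the Influence Function without the Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical differentiation computes the influence function (IF) of a functional at a known distribution. Inference needs the IF at the unknown distribution of the data. General methods obtain it by estimating the density, or by fitting nuisance functions with criteria derived for the functional at hand. We prove that neither is necessary. Consider any functional whose IF is bounded and Lipschitz in the density, and whose von Mises remainder is quadratic in the error of the IF. If the density is merely bounded above and below, the IF can be learned with the oracle inequality of nonparametric regression. Consequently, an efficient estimator exists whenever the IFs of the model form a Donsker class, and the usual $n^{-1/4}$ rate condition becomes a conclusion. The resulting rates and smoothness threshold are sharp. The proof uncovers a convexity property of all such functionals, and turns it into tests that are computed from the IF map alone.

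## 1 Introduction

Let $X_{1:n}$ be a sample from a density $f$, and let the target $\theta(f)$ have influence function $\psi_f$. Given a pilot density $q$, the one-step estimator is $\theta(q)+n^{-1}\sum_k\psi_q(X_k)$. For many functionals its bias is of the order of $\|\psi_q-\psi_f\|^2$. It is then efficient as soon as the pilot IF has error $o(n^{-1/4})$, and general theories of debiased estimation assume a rate of this kind [Che+18]. We ask when such a pilot exists.

One way to produce it is to estimate $f$. But $\psi_f$ can be far simpler than $f$.

**Example 1.1.** Let $X=(Z,A,Y)$ with binary treatment $A$ and binary outcome $Y$. Put $\eta(z)=E[Y\mid Z=z,A=1]$ and $\alpha(z)=1/P(A=1\mid Z=z)$. The treated mean $\theta=E\eta(Z)$ has IF
$$\psi(z,a,y)=\eta(z)+a\,\alpha(z)\{y-\eta(z)\}-\theta .$$
This function can be smooth while the density of $Z$ is arbitrarily rough.

In this example one reads $\eta$ and $\alpha$ off the formula and fits two regressions. For a general functional there may be no formula to read and no loss to minimize. It is not even clear that a simple IF is learnable. For conditional mutual information, the IF can be known to equal one of two given functions and still admit no uniformly consistent estimator (Proposition 4.5).

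**Prior works** Klaassen [Kla87] ties the existence of asymptotically linear estimators to consistent and suitably unbiased estimation of the IF. Pathwise differentiability alone does not ensure this [RB90]. Finite differences [CLV19; JWZ22] and automatic differentiation [Lue25] compute the IF at a supplied estimate. Our starting point is Mukhin [Muk25], who expands the IF in a kernel eigenbasis in order to exploit the smoothness of the IF itself. The consistency theorem there still assumes a consistent density estimator, and rates are left open.

Density estimation has been avoided for functionals with special structure. Examples are divergences [NWJ10], functionals of regressions [CNS22], mixed-bias parameters [RSR21], and smooth functionals of risk minimizers [Laa+25]. In off-policy evaluation, Bellman equations supply fitting criteria and tournaments [XJ21; LK25; LSK26]. Each of these methods starts from a loss or moment equation that identifies the nuisance functions. We know of no earlier result that derives learnability of the IF from the von Mises expansion alone.

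**Contribution** Under Assumption 2.1, take any dictionary of functions $\varphi_j$ with weights satisfying $\sum_je^{-\ell_j}\le1$. We construct an estimator with
$$E_f\,|\hat\psi-\psi_f|_\circ^2\ \le\ C\inf_j\Big\{|\psi_f-\varphi_j|_\circ^2+\frac{1+\ell_j}{n}\Big\}\tag{1.1}$$
for every density between two fixed positive constants. Here $|\cdot|_\circ$ is the $L^2$ norm modulo constants. This is the bound one would seek in a regression with responses $\psi_f(X_k)+\text{noise}$, although no such responses exist. The constant $C$ does not depend on the sample space or its dimension.

The right side of (1.1) also bounds the distance of the resulting one-step estimator from its efficient linear approximation. Hence the Donsker property of the IFs suffices for efficient estimation. For $s$-Hölder IFs on $[0,1]^d$, the rates are $n^{-s/(2s+d)}$ for the IF and $n^{-1/2}+n^{-2s/(2s+d)}$ for $\theta$. Neither these rates nor the efficiency threshold $s>d/2$ can be improved in general.

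The main new step is Theorem 3.1. It implies that a mixture of densities with nearly the same IF again has nearly that IF, however far apart the densities are. The passage from tests to estimators follows Le Cam and Birgé [LeC73; Bir06].

**Paper organization** Section 2 states the assumption and the standard one-step bound. Section 3 constructs the tests. Section 4 gives the estimators and lower bounds. Longer proofs are in the Appendix.

**Notation** $(\mathcal X,\mu)$ is a known probability space with separable $L^2(\mu)$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $a^\circ=a-\int a\,d\mu$. For $a=(a^1,\dots,a^p)$ we put $|a|_\circ=\max_i\|(a^i)^\circ\|$. On $\mathbb R^p$, $|\cdot|$ is the maximum norm. Fix $B>1$. Let $\mathcal F$ be the set of $\mu$-densities with $1/B\le f\le B$, and let $\mathcal F^+$ be the same set with $2B$ in place of $B$. The empirical measure is $P_n$.

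## 2 von Mises expansion

Fix a measurable positive semidefinite kernel $K$ with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $H$. For a signed measure or density $v$, let $\|v\|_K=\sup_{\|h\|_H\le1}\int h\,dv$. Functions in the unit ball of $H$ are bounded by one, so $\|v\|_K\le\|v\|$. The kernel serves to weaken the assumption below, and $K=0$ is allowed.

Let $\theta:\mathcal F^+\to\mathbb R^p$, and let $\psi_f\in L^2(\mu)^p$ satisfy $\langle f,\psi_f\rangle=0$. Define
$$\rho(f,g)=\max\{|\psi_f-\psi_g|_\circ,\ \|f-g\|_K\},\qquad R(f,g)=\theta(g)+\langle f,\psi_g\rangle-\theta(f).$$
Thus $\rho$ is a pseudometric, and $R(f,g)$ is the bias of the one-step estimator with pilot $g$.

**Assumption 2.1** [Second-order functional]. *There is $L\ge1$ such that, for all $f,g\in\mathcal F^+$:*

*(i) $\max_i\|\psi_f^i\|_\infty\le L$;*

*(ii) $|\psi_f-\psi_g|_\circ\le L\|f-g\|$;*

*(iii) $|R(f,g)|\le L\rho(f,g)^2$.*

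It follows that $\rho(f,g)\le\min\{2L,L\|f-g\|\}$ and $|R(f,g)|\le L^3\|f-g\|^2$. Therefore
$$\tfrac{d}{dt}\theta(f+tv)=\langle v,\psi_{f+tv}\rangle\tag{2.1}$$
along segments in $\mathcal F^+$, and $\psi_f$ is the nonparametric IF at each $f\in\mathcal F$. We call an estimator *efficient* if it is asymptotically linear with this IF. Unless stated otherwise, constants $C$ depend only on $B$ and $L$.

Condition (iii) is the premise of the $n^{-1/4}$ rule, expressed through the IF. It holds whenever the remainder is quadratic in some nuisance functions that the IF determines stably. The nuisances need not be named. The target may also be listed together with auxiliary functionals, since (iii) is only required jointly.

**Example 2.2.** Appendix A verifies Assumption 2.1 for the following functionals.

- (a) $\int F(f)\,d\mu$ with $F\in C^2(0,\infty)$ and $F''>0$, including negative entropy and average density.
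- (b) The treated mean of Example 1.1.
- (c) The pair $(E\,F(\eta(Z)),\,E\,\eta(Z)^2)$, for a binary regression function $\eta$ and any $F\in C^2[0,1]$.
- (d) The discounted value of a fixed action in a Markov decision process.
- (e) Any function of the kernel mean embedding that has a Lipschitz gradient.

**Lemma 2.3** [One-step bound]. *Let $\hat q\in\mathcal F$ be independent of a sample of size $m$ from $f\in\mathcal F$, and put $\delta^2=E\rho(\hat q,f)^2$. Then*
$$E\,\big|\theta(\hat q)+P_m\psi_{\hat q}-\theta(f)-P_m\psi_f\big|\le L\delta^2+\delta\sqrt{pB/m}.$$

*Proof.* The difference equals $R(f,\hat q)+(P_m-P)(\psi_{\hat q}-\psi_f)$, where $P=f\mu$. Given $\hat q$, each coordinate of the second term is centered with variance at most $B\rho(\hat q,f)^2/m$. □

It remains to find a pilot that is close to $f$ in $\rho$. It may be far from $f$ in $L^2$.

## 3 Linear separation of influence functions

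A *call* is an exact evaluation of $\psi_g$ at a density $g$ that we specify. This is a deterministic differentiation problem, of the kind treated in [Muk25; Lue25]. Integrals and other operations on known functions are not counted.

### 3.1 Separating a density from a ball

Sample averages estimate linear functionals of $f$, whereas a $\rho$-ball is defined through the nonlinear map $f\mapsto\psi_f$.

> **Main idea:** *By (iii), the difference of two IFs near $\psi_q$ has almost the same mean under all densities in a small $\rho$-ball around $q$. Equality of mixed differences of $\theta$ forces one such function to have a different mean under any density well outside the ball.*

Put
$$M=\lceil288BL^2\rceil,\qquad\kappa=4^{-M},\qquad C_0=68L^3+B+1 .$$

**Theorem 3.1** [Separation]. *Let Assumption 2.1 hold, let $q,g\in\mathcal F$, and let $0<D\le\rho(g,q)$. With at most $CD^{-2}$ calls one can construct a function $a$ such that $\|a\|_\infty\le C_0$, $\|a\|\le C_0D$, and*
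$$\langle g,a\rangle\ge\kappa^2D^2,\qquad\langle f,a\rangle\le0\quad\text{for every }f\in\mathcal F\text{ with }\rho(f,q)\le\kappa D.\tag{3.1}$$

The second inequality in (3.1) is preserved under mixing. So the convex hull of the $\rho$-ball of radius $r$ in $\mathcal F$ lies in the concentric ball of radius $r/\kappa$. In particular, when $K=0$, the densities in $\mathcal F$ that share an IF modulo constants form a convex set. For a parameter that minimizes an expected loss, convex level sets are a familiar fact [Gne11]. Here they follow without a loss and without convexity of $\theta$. A finite-dimensional relative is the result that level sets of a gradient map of constant rank are locally affine [HN59].

*Proof outline.* Move along the segment from $q$ to $g$. The distance of the IF from $\psi_q$ starts at zero, so it quadruples on some short subsegment, say from $b/4$ to $b$. Displace that subsegment slightly in the direction of the IF discrepancy at its far end. This forms a parallelogram. Integration along the displacement shows that the mixed difference of $\theta$ over the parallelogram is of order $b^2$. Integration along the short subsegment must give the same number, so the integrand is somewhere a large multiple of $b^2$. That integrand is $\langle g-q,\psi_{h'}-\psi_h\rangle$ for two densities $h,h'$ within $\rho$-distance $2b$ of $q$. Appendix B gives the full proof.

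### 3.2 Separating two balls

Online gradient descent [Zin03] combines these functions into a single test.

**Lemma 3.2** [Test function]. *Let $q_0,q_1\in\mathcal F$ with $\rho(q_0,q_1)=2D>0$. With at most $CD^{-4}$ calls one can construct $w$ with $\|w\|_\infty\le C_0$ and $\|w\|\le C_0D$ such that, for all $f\in\mathcal F$,*
$$\rho(f,q_0)\le\kappa D\ \Rightarrow\ \langle f,w\rangle\le-\tfrac12\kappa^2D^2,\qquad\rho(f,q_1)\le\kappa D\ \Rightarrow\ \langle f,w\rangle\ge\tfrac12\kappa^2D^2 .$$

*Proof.* Set $\nu=\kappa^2/(2C_0^2)$, $T=\lceil2B^2/(\nu\kappa^2D^2)\rceil$ and $g_1=q_0$. At step $t$, the triangle inequality provides $i_t\in\{0,1\}$ with $\rho(g_t,q_{i_t})\ge D$. Let $a_t$ be given by Theorem 3.1 for $(q_{i_t},g_t,D)$. Let $g_{t+1}$ be the $L^2$ projection of $g_t-\nu a_t$ onto the closed convex set $\mathcal F$. For every $f\in\mathcal F$,
$$\|g_{t+1}-f\|^2\le\|g_t-f\|^2-2\nu\langle g_t-f,a_t\rangle+\nu^2C_0^2D^2 .$$
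Summing over $t$ gives
$$\frac1T\sum_{t\le T}\langle g_t-f,a_t\rangle\le\frac{B^2}{2\nu T}+\frac{\nu C_0^2D^2}2\le\frac{\kappa^2D^2}2 .$$
Put $w_i=T^{-1}\sum_{t:i_t=i}a_t$. Since $\langle g_t,a_t\rangle\ge\kappa^2D^2$, every $f\in\mathcal F$ satisfies $\langle f,w_0+w_1\rangle\ge\kappa^2D^2/2$. If $\rho(f,q_i)\le\kappa D$, then $\langle f,w_i\rangle\le0$, and hence $\langle f,w_{1-i}\rangle\ge\kappa^2D^2/2$. Take $w=w_0-w_1$. □

## 4 Estimation of the influence function

### 4.1 Selection from a library

Let $q_1,\dots,q_J\in\mathcal F$ be candidates, for instance fits from an independent sample, with weights $\sum_je^{-\ell_j}\le1$. Put $D_{ij}=\rho(q_i,q_j)/2$ and $\lambda=\kappa^2/(4BC_0^2)$. For $i<j$ with $D_{ij}\ge n^{-1/2}$, let $w_{ij}$ be the function of Lemma 3.2 for $(q_i,q_j)$, and put $w_{ji}=-w_{ij}$. Say that $j$ *defeats* $i$ if
$$D_{ij}\ge n^{-1/2}\quad\text{and}\quad\lambda\sum_{k=1}^nw_{ij}(X_k)\ge\ell_j-\ell_i .$$
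As in [Bir06], let $\hat\jmath$ minimize $\Delta(i)=\max\{D_{ij}:j\text{ defeats }i\}$, with $\max\emptyset=0$.

**Theorem 4.1** [Selection]. *Under Assumption 2.1, for every $f\in\mathcal F$ and $z\ge0$, with probability at least $1-e^{-z}$,*
$$\rho(q_{\hat\jmath},f)^2\le C\min_j\Big\{\rho(q_j,f)^2+\frac{1+\ell_j+z}n\Big\}.$$
*The rule uses at most $CJ^2n^2$ calls.*

With $K=0$, this does for the IF what validation error does for a regression function. A candidate is judged only by its IF, and all candidates may be poor density estimates.

### 4.2 Oracle inequality and efficiency

A *dictionary* is a countable family $\varphi_j\in L^2(\mu)^p$ with weights $\sum_je^{-\ell_j}\le1$. It may depend on $n$, and its members need not be IFs. Define
$$\mathcal E_n(f)=\inf_j\Big\{|\psi_f-\varphi_j|_\circ^2+\frac{1+\ell_j}n\Big\}.$$

**Theorem 4.2** [The IF is learnable at the regression rate]. *Let Assumption 2.1 hold. For every dictionary and every $n\ge4$ there are estimators $\hat q\in\mathcal F$, $\hat\theta$ and $\hat\Sigma$ such that, for all $f\in\mathcal F$,*
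$$E_f\,|\psi_{\hat q}-\psi_f|_\circ^2\le E_f\,\rho(\hat q,f)^2\le C\,\mathcal E_n(f),\tag{4.1}$$
$$E_f\,\big|\hat\theta-\theta(f)-P_n\psi_f\big|\le C\sqrt p\;\mathcal E_n(f).\tag{4.2}$$
*Each entry of $\hat\Sigma-\operatorname{Cov}_f(\psi_f)$ has expected absolute value at most $C\sqrt{\mathcal E_n(f)}$.*

The additive constant ignored in (4.1) is recovered by centering $\psi_{\hat q}$ on a held-out half of the data. This adds $O(1/n)$ to the squared error of each coordinate.

For a class $\Psi\subset L^2(\mu)^p$, let $\mathcal H(\epsilon)$ be the logarithm of its $\epsilon$-covering number in $|\cdot|_\circ$. Let $\mathcal M(\Psi)=\{f\in\mathcal F:\psi_f^\circ\in\Psi\}$.

**Corollary 4.3.** *Let Assumption 2.1 hold.*

*(a) For every $\epsilon>0$ with $\mathcal H(\epsilon)<\infty$, there is a dictionary with $\mathcal E_n(f)\le\epsilon^2+(1+\mathcal H(\epsilon))/n$ on $\mathcal M(\Psi)$.*

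*(b) Suppose $\epsilon^2\mathcal H(\epsilon)\to0$ as $\epsilon\to0$, as is the case if the coordinates of $\Psi$ are $\mu$-Donsker classes. Then there are estimators with*
$$\sup_{f\in\mathcal M(\Psi)}\sqrt n\,E_f\big|\hat\theta-\theta(f)-P_n\psi_f\big|\to0,$$
*and the efficiency bound can be estimated uniformly consistently.*

*(c) Let $p=1$ and let $(\mathsf e_j)$ be an orthonormal basis of $L^2_0(\mu)$, such as a Mercer basis. There is one sequence of dictionaries such that, for all $\beta,\Gamma>0$,*
$$\sum_jj^{2\beta}\langle\psi_f,\mathsf e_j\rangle^2\le\Gamma^2\quad\Longrightarrow\quad\mathcal E_n(f)\le C_{\beta,\Gamma}\,n^{-2\beta/(2\beta+1)} .$$

Classical one-step arguments impose both a Donsker condition and a rate condition. Cross-fitting dispenses with the first when the second holds. Part (b) shows that the first allows the second to be met. Part (c) gives adaptation to the spectral smoothness of the IF, the aim of [Muk25], with no smoothness of the density.

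### 4.3 Sharpness

Let $\mu$ be Lebesgue measure on $[0,1]^d$, and let $\Psi_s$ be the unit ball of the Hölder space $C^s$. Its entropy is $O(\epsilon^{-d/s})$ [VW96, Theorem 2.7.1]. So Corollary 4.3 gives $\mathcal E_n\lesssim n^{-2s/(2s+d)}$ on $\mathcal M(\Psi_s)$.

**Theorem 4.4** [Lower bound]. *Take $B=2$, $K=0$ and $p=1$. For all $s>0$ and $d\ge1$ there is a functional satisfying Assumption 2.1 for which*
$$\inf_{\tilde\psi}\sup_{\mathcal M(\Psi_s)}E_f|\tilde\psi-\psi_f|_\circ^2\asymp n^{-\frac{2s}{2s+d}},\qquad\inf_{\tilde\theta}\sup_{\mathcal M(\Psi_s)}E_f|\tilde\theta-\theta(f)|\asymp n^{-1/2}+n^{-\frac{2s}{2s+d}} .$$
*It has an estimator that is efficient uniformly on $\mathcal M(\Psi_s)$ if and only if $s>d/2$.*

The last result concerns the assumptions. The Lipschitz condition on $\mathcal F$ is necessary for (1.1). The remainder condition, restricted to weakly convergent sequences, is necessary for (4.2).

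**Proposition 4.5** [Necessity]. *Suppose that $\theta$ is bounded and that (i) holds.*

*(a) If (1.1) is attainable with a common constant for all two-element dictionaries and all $n\ge4$, then (ii) holds on $\mathcal F$ for some $L$.*

*(b) Fix $q\in\mathcal F$. Suppose there are estimators with $E_f|\tilde\theta_n-\theta(f)|\le C|\psi_f-\psi_q|_\circ^2+o(1)$ uniformly on $\mathcal F$. Then every sequence $f_m\in\mathcal F$ converging weakly in $L^2$ to $q$ satisfies*
$$\limsup_m|R(f_m,q)|\le C\limsup_m|\psi_{f_m}-\psi_q|_\circ^2 .$$

*(c) Conditional mutual information satisfies (i) and (ii). For a two-element class $\Psi$, neither this functional nor its IF has a uniformly consistent estimator on $\mathcal M(\Psi)$.*

**Limitations and future work** Our constants are exponential in $BL^2$, so the results settle existence and rates but do not yet give a practical method. Theorem 4.1 uses polynomially many exact calls, whereas Theorem 4.2 searches over $\mathcal F$ and has no computational guarantee. We use a known reference measure and two-sided density bounds. Efficiency refers to the nonparametric bound, and a small class $\Psi$ may define a submodel with a lower bound. Finally, particular functionals can beat the threshold $d/2$ through higher-order corrections [Rob+08].

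## A Verification of Example 2.2

Here $\Delta$ denotes the value at $g$ minus the value at $f$. In (b)–(d), $\mu$ is the product of a measure $\mu_Z$ for each covariate or state and the uniform measure for each binary variable. All the IFs below are bounded on $\mathcal F^+$.

**(a)** Up to a constant, $\psi_f=F'(f)$. This gives (ii) and $|R|\lesssim\|f-g\|^2$. Also $\|f-g\|^2\lesssim\langle f-g,F'(f)-F'(g)\rangle\le\|f-g\|\rho(f,g)$, which gives (iii).

**(b)** Both $\eta(z)$ and $\alpha(z)$ are Lipschitz functions of the four values $f(z,\cdot,\cdot)$, so (ii) holds. The remainder is $R(f,g)=-E_f[\Delta\eta\,\Delta\alpha/\alpha_f]$. Moreover
$$\psi(z,1,1)-\psi(z,1,0)=\alpha,\qquad\psi(z,0,0)-\psi(z,1,0)=\alpha\eta .$$
Since $\alpha\ge1$, we get $\|\Delta\alpha\|+\|\Delta\eta\|\lesssim\rho$, and (iii) follows.

**(c)** Up to constants, the IFs are $F(\eta)+F'(\eta)(y-\eta)$ and $2\eta y-\eta^2$. They are Lipschitz in $\eta$, hence in $f$. Both remainders are $O(\|\Delta\eta\|^2)$ by Taylor's formula. The second IF changes by $2\eta$ between $y=0$ and $y=1$, so $\|\Delta\eta\|\lesssim\rho$.

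**(d)** Observe a state $Z$, a binary action $A$, a binary reward $Y$ and a next state $Z'$. Let $\eta$ and $Q$ be the mean reward and the transition operator under $A=1$. Let $\pi$ be the $\mu_Z$-density of $P(Z\in\cdot\,,A=1)$. For $\gamma\in(0,1)$, put
$$V=(I-\gamma Q)^{-1}\eta,\qquad\alpha=\pi^{-1}(I-\gamma Q^*)^{-1}1,\qquad\theta=\int V\,d\mu_Z .$$
The IF is $\psi=a\,\alpha(z)\{y+\gamma V(z')-V(z)\}$.

The operators $Q^t$, $t\ge1$, have uniformly bounded kernels. So the resolvents are uniformly bounded on $L^2$, and $\alpha$ is bounded above and away from zero. The resolvent identity gives (ii). The Bellman equation gives $R(f,g)=-\langle\pi_f\Delta\alpha,(I-\gamma Q_f)\Delta V\rangle$. Differences of $\psi$ in $y$ and in $a$ recover $\alpha(z)$ and $\alpha(z)\{\gamma V(z')-V(z)\}$. Hence $\|\Delta\alpha\|+(1-\gamma)\|\Delta V\|\lesssim\rho$, and (iii) follows.

**(e)** Up to a constant, the IF is the gradient in $H$. It is bounded, it is Lipschitz in $\|f-g\|_K$, and $|R|\lesssim\|f-g\|_K^2$. □

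## B Proof of Theorem 3.1

Put $v=g-q$. Note that $\int v\,d\mu=0$, $\|v\|\le B$, $D\le2L$ and $\kappa D\le1$.

Suppose first that $\|v\|_K\ge2\kappa D$. Choose $e$ in the unit ball of $H$ with $\langle v,e\rangle=\|v\|_K$. Then $a=\kappa D(e-\langle q,e\rangle-\kappa D)$ satisfies (3.1) and $|a|\le3\kappa D$.

From now on, assume $\|v\|_K<2\kappa D$. Write
$$f_t=q+tv,\qquad G(h)=(\psi_h-\psi_q)^\circ,\qquad\Lambda(t)=|G(f_t)|_\circ .$$
Then $\Lambda(0)=0$ and $\Lambda(1)\ge D$, and $\Lambda$ is $LB$-Lipschitz.

**Step 1: a short interval of growth.** Use the grid of mesh $1/N$ in $[0,1]$, with $N=\lceil2LB^2/(\kappa D)^2\rceil$. Between neighboring grid points, $\Lambda$ changes by at most $\kappa D/2$.

For $m=0,\dots,M$, let $t_m$ be the first grid point with $\Lambda(t_m)\ge4^{-m}D$. Then $0<t_M\le\dots\le t_0\le1$, so some $m<M$ has $t_m-t_{m+1}\le1/M$. Put $\sigma=t_{m+1}$, $\tau=t_m$ and $b=4^{-m}D$. Since $4\kappa D\le b\le D$,
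$$\Lambda(\sigma)\le\tfrac38b,\qquad\zeta:=\Lambda(\tau)\ge b,\qquad\Lambda(t)\le\tfrac98b\ \text{ at all grid points }t\le\tau.\tag{B.1}$$
In particular, $\sigma<\tau$.

**Step 2: the parallelogram.** Choose a coordinate $i$ with $\|G^i(f_\tau)\|=\zeta$. Put $\varepsilon=1/(8BL)$ and $x=\varepsilon G^i(f_\tau)$. This function has integral zero, and $\|x\|_\infty\le4L\varepsilon=1/(2B)$. Therefore $f_t+rx\in\mathcal F^+$ for all $t,r\in[0,1]$. Consider
$$S=\theta^i(f_\tau+x)-\theta^i(f_\tau)-\theta^i(f_\sigma+x)+\theta^i(f_\sigma).$$
Integrating (2.1) in the direction $x$, and using (ii) and (B.1), gives
$$\begin{aligned}S&=\int_0^1\big\langle x,\,G^i(f_\tau+rx)-G^i(f_\sigma+rx)\big\rangle\,dr\\&\ge\varepsilon\zeta^2-\|x\|\Lambda(\sigma)-L\|x\|^2\ \ge\ \varepsilon\zeta^2\big(1-\tfrac38-\tfrac18\big)\ \ge\ \tfrac12\varepsilon b^2 .\end{aligned}$$
Integrating instead in the direction $v$ gives
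$$S=\int_\sigma^\tau I(t)\,dt,\qquad I(t)=\big\langle v,\,\psi^i_{f_t+x}-\psi^i_{f_t}\big\rangle .$$
Since $\tau-\sigma\le1/M$, we have $\max_{[\sigma,\tau]}I\ge M\varepsilon b^2/2\ge18Lb^2$. The function $I$ is $2LB^2$-Lipschitz, so it changes by at most $\kappa^2D^2\le b^2$ within one grid step. Hence some grid point $t\in[\sigma,\tau]$ has $I(t)\ge17Lb^2$.

Put $h=f_t$, $h'=f_t+x$ and $u=\psi^i_{h'}-\psi^i_h$. We have shown that
$$\langle g-q,u\rangle\ge17Lb^2.\tag{B.2}$$

**Step 3: the mean of $u$ on the ball.** By (B.1) and $\|v\|_K<2\kappa D\le b/2$, we have $\rho(h,q)\le9b/8$. Also $\rho(h',h)\le L\|x\|\le9b/64$.

Let $f\in\mathcal F$ satisfy $\rho(f,q)\le\kappa D\le b/4$. Then each of $f,q$ is within $\rho$-distance $2b$ of each of $h,h'$. The values of $\theta$ cancel in the identity
$$\langle f-q,u\rangle=R^i(f,h')-R^i(f,h)-R^i(q,h')+R^i(q,h).$$
By (iii),
$$|\langle f-q,u\rangle|\le16Lb^2.\tag{B.3}$$

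**Step 4: the separating function.** Let $a=u-\langle q,u\rangle-16Lb^2$. By (B.2), $\langle g,a\rangle\ge Lb^2\ge\kappa^2D^2$. By (B.3), $\langle f,a\rangle\le0$ on the ball. Since $\|u^\circ\|\le\rho(h',h)\le D$,
$$\|a\|\le(1+B+32L^2)D\le C_0D,\qquad\|a\|_\infty\le4L+64L^3\le C_0 .$$
The construction calls the IF only at $f_t$ and $f_t+x$ for grid points $t$. This makes at most $2(N+1)\le CD^{-2}$ calls. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $i$ attain the minimum in the statement, and put $c_0=\lambda\kappa^2/4$. Suppose that $D_{ij}\ge n^{-1/2}$ and $\rho(f,q_i)\le\kappa D_{ij}$. We have $\lambda\|w_{ij}\|_\infty\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Lemma 3.2 therefore gives
$$E_fe^{\lambda w_{ij}(X)}\le1-\tfrac12\lambda\kappa^2D_{ij}^2+\lambda^2BC_0^2D_{ij}^2\le e^{-c_0D_{ij}^2}.$$
By Markov's inequality, $j$ defeats $i$ with probability at most $\exp(\ell_i-\ell_j-c_0nD_{ij}^2)$. Put
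$$D_*=\max\Big\{\frac{\rho(f,q_i)}\kappa,\ \sqrt{\frac{\ell_i+z}{c_0n}},\ n^{-1/2}\Big\}.$$
A union bound over the $j$ with $D_{ij}>D_*$ shows that $\Delta(i)\le D_*$ with probability at least $1-e^{-z}$.

If $D_{i\hat\jmath}\ge n^{-1/2}$, one of $i$ and $\hat\jmath$ defeats the other. In that case $D_{i\hat\jmath}\le\max\{\Delta(i),\Delta(\hat\jmath)\}=\Delta(i)$. On the event above it follows that $\rho(q_{\hat\jmath},f)\le\rho(q_i,f)+2D_*$. Each tested pair takes at most $CD_{ij}^{-4}\le Cn^2$ calls. □

### C.2 Proof of Theorem 4.2

We prove (4.1) for $n\ge2$. Indices with $\ell_j>n$ contribute more than one to the infimum defining $\mathcal E_n$. As $\rho\le2L$, they may be discarded, and finitely many indices remain. If none remains, take $\hat q=1$.

Let $P'$ be the empirical measure of the first $\lfloor n/2\rfloor$ observations. Its kernel embedding is an average of independent vectors of norm at most one, so $E\|P'-f\|_K^2\le1/\lfloor n/2\rfloor$. Define the $L^2$-continuous criterion
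$$W_j(q)=|\psi_q-\varphi_j|_\circ+\|q-P'\|_K .$$
Let $q_j$ be the first member of a fixed dense sequence in $\mathcal F$ with $W_j(q_j)\le\inf_{\mathcal F}W_j+n^{-1/2}$. This choice is measurable, and
$$\rho(q_j,f)\le W_j(q_j)+W_j(f)\le2|\psi_f-\varphi_j|_\circ+2\|f-P'\|_K+n^{-1/2}.$$
Apply Theorem 4.1 to this library and the remaining observations, conditionally on $P'$. Integrating the tail bound and then averaging over $P'$ proves (4.1).

For (4.2), split the sample into two folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. On each fold, form the one-step estimator with the pilot $\hat q$ built from the other fold. Let $\hat\theta$ be their average, weighted by fold size. Lemma 2.3 bounds the left side of (4.2) by $C\{\mathcal E_n+\sqrt{p\mathcal E_n/n}\}$. This suffices because $\mathcal E_n\ge1/n$.

Let $\hat\Sigma$ be the corresponding average of the within-fold empirical covariances of $\psi_{\hat q}$. By (i), each entry has sampling error $O(n^{-1/2})$. Each entry of $\operatorname{Cov}_f(\psi_{\hat q})-\operatorname{Cov}_f(\psi_f)$ is at most $2L\sqrt B\rho(\hat q,f)$ in absolute value. □

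### C.3 Proof of Corollary 4.3

**(a)** Use an $\epsilon$-net with $\ell_j=\mathcal H(\epsilon)$.

**(b)** Let $\omega_n=\sup_{\epsilon\le n^{-1/4}}\epsilon^2(1+\mathcal H(\epsilon))$, which tends to zero. Part (a) with $\epsilon=(\omega_n/n)^{1/4}$ gives $\mathcal E_n\le2\sqrt{\omega_n/n}$ for large $n$. Now apply Theorem 4.2.

A $\mu$-Donsker class indexes a Gaussian process with bounded, uniformly continuous paths and canonical metric $|\cdot|_\circ$. By Sudakov's theorem [LT91, Corollary 3.19], the index set of such a process satisfies $\epsilon^2\mathcal H(\epsilon)\to0$. The entropy of $\Psi$ is at most the sum of the entropies of its coordinates.

**(c)** Take all functions $n^{-1/2}\sum_{j\le k}m_j\mathsf e_j$ with $k\ge1$ and $m\in\mathbb Z^k$. Give them weights $\ell=\sum_{j\le k}\{2+2\log(1+|m_j|)\}$. These are admissible because $e^{-2}\sum_{m\in\mathbb Z}(1+|m|)^{-2}<1/2$.

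Let $c_j=\langle\psi_f,\mathsf e_j\rangle$ and $k=\lceil n^{1/(2\beta+1)}\rceil$. Round $\sqrt nc_j$ toward zero to obtain $m_j$. The squared error is at most $k/n+\Gamma^2k^{-2\beta}$. By Cauchy–Schwarz,
$$\sum_{j\le k}\log(1+|m_j|)\le\sum_{j\le k}\Big\{\beta\log\frac kj+\sqrt n|c_j|\Big(\frac jk\Big)^\beta\Big\}\le(\beta+\Gamma)k .$$
Thus $\mathcal E_n(f)\le C_{\beta,\Gamma}k/n$. □

### C.4 Proof of Theorem 4.4

The upper bounds, and efficiency for $s>d/2$, follow from Theorem 4.2. For the lower bounds we place signed bumps on a packing, an idea from [Nem00; KZ21].

**The functional.** Fix $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $\|\chi\|=1$. At level $j$, put $k_j=2^{jd}$ and $r_j=c2^{-js}$. For $\omega\in\{\pm1\}^{k_j}$, let
$$f_{j\omega}(x)=1+r_j\sum_{i\in\{0,\dots,2^j-1\}^d}\omega_i\,\chi(2^jx-i).$$
For small $c=c(s,d)$, all these functions lie in $\mathcal F$ and satisfy $2(f_{j\omega}-1)\in\Psi_s$. Note that $\|f_{j\omega}-1\|=r_j$. Keep only the levels with $k_j\ge32$ and $r_j\le c/4$.

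The Varshamov–Gilbert lemma [Tsy09, Lemma 2.9] gives a set $\Omega_j$ of at least $2^{k_j/8}$ sign vectors with pairwise Hamming distance at least $k_j/8$. The corresponding densities are $r_j/\sqrt2$-separated. Put $\delta=(1-2^{-s})/4$. Densities at levels $j<j'$ are at distance at least $r_j-r_{j'}\ge4\delta r_j$. So the $L^2$ balls of radius $\delta r_j$ around the $f_{j\omega}$, $\omega\in\Omega_j$, are all disjoint. For signs $\xi_{j\omega}$ chosen below, define
$$\theta(f)=\|f\|^2+\frac1{16}\sum_j\sum_{\omega\in\Omega_j}\xi_{j\omega}\frac{(\delta^2r_j^2-\|f-f_{j\omega}\|^2)_+^2}{\delta^2r_j^2}.$$

Each fraction has gradient $-4\{1-\|f-f_{j\omega}\|^2/(\delta r_j)^2\}_+(f-f_{j\omega})$. On $\mathcal F^+$ this gradient is uniformly bounded, has integral zero, and is $8$-Lipschitz in $L^2$. For any pair $f,g$, at most two fractions are nonzero at either point. Hence
$$\|f-g\|\le\rho(f,g)\le3\|f-g\|,\qquad|R(f,g)|\le\tfrac32\|f-g\|^2,$$
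and Assumption 2.1 holds. At the centers,
$$\psi^\circ_{f_{j\omega}}=2(f_{j\omega}-1),\qquad\theta(f_{j\omega})=1+r_j^2+\xi_{j\omega}\delta^2r_j^2/16 .$$

**The signs.** Let $n_j=\lfloor k_j/(32r_j^2)\rfloor$. For independent uniform signs,
$$E_\xi\Big\|\frac1{|\Omega_j|}\sum_\omega\xi_{j\omega}f_{j\omega}^{\otimes n_j}\Big\|^2=\frac{(1+r_j^2)^{n_j}}{|\Omega_j|}\le e^{k_j/32}2^{-k_j/8}\le\frac14 .$$
At each level, fix signs for which this norm is at most $1/2$. Let $\omega$ be uniform on $\Omega_j$. By Cauchy–Schwarz, any guess $\tilde\xi\in\{\pm1\}$ based on $n\le n_j$ observations has $E[\tilde\xi\xi_{j\omega}]\le1/2$. It is therefore wrong with probability at least $1/4$.

**The bounds.** Given $n$, take the first retained level with $n_j\ge n$. Then $r_j^2\asymp n^{-2s/(2s+d)}$.

An estimator $\tilde\theta$ yields the guess $\operatorname{sign}(\tilde\theta-1-r_j^2)$. So, at some center, its error is at least $\delta^2r_j^2/16$ with probability at least $1/4$. An estimator $\tilde\psi$ yields a guess through the level-$j$ center with the nearest IF. So, at some center, its error is at least $r_j/\sqrt2$ with probability at least $1/4$.

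The densities $1+t\chi$ with $t\in[c/2,c]$ lie in $\mathcal M(\Psi_s)$ and outside all the balls, and there $\theta=1+t^2$. Le Cam's two-point bound, with values of $t$ at distance of order $n^{-1/2}$, supplies the term $n^{-1/2}$.

Finally, $\operatorname{Var}_f(P_n\psi_f)\le8r_j^2/n=o(1/n)$ at the level-$j$ centers. A uniformly efficient estimator would have error $o_P(n^{-1/2})$ uniformly over them. This is impossible for $s\le d/2$, since then $r_j^2\gtrsim n^{-1/2}$. □

### C.5 Proof of Proposition 4.5

**(a)** For $f\ne g$ in $\mathcal F$, use the dictionary $\{\psi_f,\psi_g\}$ with weights $\log2$. Let $n=\lfloor1/(2B\|f-g\|^2)\rfloor$. If $n<4$, then $\|f-g\|$ is bounded below and (i) suffices. Otherwise $\mathrm{KL}(f,g)\le B\|f-g\|^2$ and Pinsker's inequality bound the total variation between the two sample laws by $1/2$. Every estimator then has risk at least $|\psi_f-\psi_g|_\circ^2/16$ at $f$ or at $g$. Thus $|\psi_f-\psi_g|_\circ^2\lesssim1/n\lesssim\|f-g\|^2$.

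**(b)** Clip each coordinate of $\tilde\theta_n$ to a bounded interval containing the range of that coordinate of $\theta$. For fixed $n$, the uniformly bounded densities $f_m^{\otimes n}$ converge weakly to $q^{\otimes n}$, as one checks on product functions. So $E_{f_m}\tilde\theta_n\to E_q\tilde\theta_n$. Letting $m\to\infty$ and then $n\to\infty$ gives
$$\limsup_m|\theta(f_m)-\theta(q)|\le C\limsup_m|\psi_{f_m}-\psi_q|_\circ^2 .$$
The claim follows because $\langle f_m,\psi_q\rangle\to\langle q,\psi_q\rangle=0$.

**(c)** The construction is an instance of the hardness of testing conditional independence [SP20]. Take the uniform measure on $[0,1]\times\{\pm1\}^2$ and $B=4$. Up to a constant, the IF of $\theta=I(U;V\mid Z)$ is
$$\log\frac{f(z,u,v)f(z)}{f(z,u)f(z,v)},$$
which satisfies (i) and (ii). With the Rademacher functions $\epsilon_m$, let
$$f_m=\{1+\epsilon_m(z)u/2\}\{1+\epsilon_m(z)v/2\}.$$
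Then $\theta(f_m)=0$ and $\psi_{f_m}=0$. The weak limit is $q=1+uv/4$, with $\theta(q)>0$ and $\psi_q^\circ\ne0$. As in (b), the probability of every event under $f_m^{\otimes n}$ converges to its probability under $q^{\otimes n}$. No test separates $q$ from all the $f_m$, so $\Psi=\{0,\psi_q^\circ\}$ has the stated property. □
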